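# From Ball-DP to Standard DP: How to Protect Every Record without Adding Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Ball differential privacy (Ball-DP) saves noise by hiding only those substitutions that move a record by at most $r$. It makes no direct promise about membership, labels or distant substitutions. We show that all three can be recovered by deleting a few records.

We construct a polynomial-time filter such that **every** $(r,\varepsilon,\delta)$-Ball-DP algorithm, run unchanged on the filtered data, satisfies standard $(\varepsilon+\eta,\ e^{\eta}\delta+e^{\varepsilon}\beta)$-DP on all inputs. The number of deleted records is $O(\log^5(n/\beta)/\eta^2)$ times the $r$-packing number of the data. The result holds in every metric space, needs no cluster structure, and does not depend on the dimension.

Consequently, if balls of radius $r/2$ around the records have probability at least $\kappa$, any task solvable under Ball-DP with $m$ samples is solvable under standard DP with $m+\widetilde O(\sqrt{m/\kappa}/\eta+1/(\kappa\eta^2))$ samples. The filter also brings the Ball-DP noise level to gradient descent on nonconvex models with no certified Lipschitz constant. For data with large packing number we prove that this is impossible: enforcing Ball-DP on a black-box model in dimension $d$ costs a factor of nearly $\sqrt d$ in error, up to the cost of standard DP.

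## 1 Introduction

Models trained on embeddings are commonly protected by adding noise that masks any single record. Under differential privacy (DP), this noise scales with the diameter of the record domain, even when every record has many others close to it.

Margaryan and Gupta (2026) proposed Ball-DP, which masks only substitutions within a radius $r$. For convex learning the noise then scales with $r$. They recover standard DP when $r$ covers the domain, or by multiplying $\varepsilon$ by the ratio of the diameter to $r$. They leave open label changes, data-dependent calibration, and iterative training of nonconvex models.

This raises a basic question: how much of the saving comes from weakening the privacy guarantee? Their experiments take $r$ between the median and the 95th percentile of same-label distances, so a typical ball holds many records. We show that when the data have small packing number at scale $r$, asymptotically none of the saving requires a weaker guarantee.

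**The crowd filter.** Suppose a record $z$ has many neighbors, a few of which are omitted at random. A Ball-DP algorithm cannot distinguish the arrival of $z$ from the return of an omitted neighbor, and that return is hidden by the random omissions.

The difficulty lies with records that have no such crowd. They must be removed, and the decision to remove them must itself be stable. Thresholding the number of neighbors fails for two reasons. One new record can lift arbitrarily many others over the threshold. Also, each removal can deprive other records of their crowd, which starts a cascade. Our filter handles both problems for arbitrary overlapping neighborhoods.

**Contributions.**

1. We give one filter that converts every Ball-DP algorithm into a standard DP algorithm, with the same radius and an arbitrarily small additive loss in $\varepsilon$ (Theorem 3.1).
2. We bound the number of samples that Ball-DP can save on any statistical task (Theorem 4.2), and show that the square-root term in this bound is necessary (Proposition 5.1).
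3. We obtain standard DP with radius-$r$ noise for convex learning and for gradient descent on arbitrary models (Corollaries 4.1 and 4.3).
4. We determine the cost of Ball-DP for black-box models on worst-case data, up to logarithms at constant $\varepsilon$ (Theorem 5.2 and Proposition 5.3).

The results are asymptotic and our constants are large. We make no claim about accuracy at the sample sizes of existing benchmarks.

**Comparisons with crowd-blending privacy and FriendlyCore.** Gehrke et al. (2012) showed that presampling upgrades crowd-blending privacy to DP. Their definition *assumes* that the mechanism essentially ignores each record without a crowd, which a Ball-DP algorithm need not do. FriendlyCore (Tsfadia et al., 2022) constructs a stable filter, but it retains only records that neighbor more than half of the dataset. It also requires an algorithm that already hides membership on such data. We need crowds of only polylogarithmic size, and we assume no protection of membership.

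**Paper organization.** Section 2 fixes notation. Section 3 presents the filter, Section 4 applies it to learning, and Section 5 gives lower bounds. Section 6 discusses related work and Section 7 concludes. Proofs are in the appendices.

## 2 Preliminaries: Packing, Indistinguishability, and Adjacency

**Records and packing.** Records lie in a space with a metric $\operatorname{dist}$, which may take the value $\infty$. This includes the label-preserving metric, under which records with different labels are infinitely far apart. Two records are *neighbors* if their distance is at most $r$.

A dataset is a list of at most $n$ records, where $n\ge2$ is public. Repeated values count as separate records. For a sublist $W$, let $\operatorname{pack}_r(W)$ be the largest number of records of $W$ with pairwise distances greater than $r$. It is at most the number of balls of radius $r/2$ needed to cover $W$.

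**Indistinguishability.** Write $P\approx_{\varepsilon,\delta}Q$ if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. This relation is preserved by post-processing and by mixing with common weights. Moreover,

$$
P\approx_{\varepsilon_1,\delta_1}Q\approx_{\varepsilon_2,\delta_2}Q'
\quad\Longrightarrow\quad
P\approx_{\varepsilon_1+\varepsilon_2,\ e^{\varepsilon_2}\delta_1+e^{\varepsilon_1}\delta_2}Q'. \tag{1}
$$

**Ball-DP and standard DP.** An algorithm $A$, defined on datasets of every size, is *$(r,\varepsilon,\delta)$-Ball-DP* if $A(D)\approx_{\varepsilon,\delta}A(D')$ whenever $D'$ replaces one record of $D$ by a neighbor. Nothing is required of datasets of different sizes. We always shuffle the input of $A$. This preserves Ball-DP and makes the order irrelevant.

An algorithm is *$(\varepsilon,\delta)$-DP* if $A(D)\approx_{\varepsilon,\delta}A(D+z)$ for every $D$ and every added record $z$. By (1), this implies $(2\varepsilon,2e^\varepsilon\delta)$-indistinguishability under arbitrary replacement.

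**Gaussian calibration.** Let $\mathsf{AGM}(\varepsilon,\delta,\Delta)$ be the least Gaussian standard deviation that makes two means at distance $\Delta$ $(\varepsilon,\delta)$-indistinguishable (Balle and Wang, 2018). It is linear in $\Delta$, and is $O(\Delta\sqrt{\log(2/\delta)}/\varepsilon)$ for $\varepsilon\le1$. The notation $\widetilde O$ hides powers of logarithms of the parameters.

## 3 The Crowd Filter: Standard DP from Restricted Adjacency

### 3.1 Main guarantee

Fix $\eta\in(0,1]$ and $\beta\in(0,1/2)$. A *filter* is a randomized map that returns a sublist of its input.

**Theorem 3.1 (Ball-DP to DP).** *There is a filter $F$ and a number*

$$
K=O\!\left(\frac{\log^2 n\,\log^3(n/\beta)}{\eta^2}\right)
$$

*with the following properties.*

*(a) For all $\varepsilon,\delta\ge0$ and every $(r,\varepsilon,\delta)$-Ball-DP algorithm $A$, the algorithm $A\circ F$ is $(\varepsilon+\eta,\ e^\eta\delta+e^\varepsilon\beta)$-DP.*

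*(b) For every $D$, with probability at least $1-\beta$, simultaneously for all $W\subseteq D$,*

$$
|W\setminus F(D)|\le K\operatorname{pack}_r(W).
$$

*The filter uses $O(n^2\log^2 n)$ arithmetic and sampling operations. It accesses records only by testing whether two of them are neighbors.*

In particular, every set of diameter at most $r$ loses at most $K$ records, however large it is. The filter does not depend on $A$, $\varepsilon$ or $\delta$, so it transfers the whole privacy curve of $A$. The proof does not use the triangle inequality. It therefore covers every symmetric reflexive adjacency relation, with $\operatorname{pack}_r$ replaced by the independence number.

For statistical tasks we also want the retained records to form an unbiased sample.

**Theorem 3.2 (Uniform filter).** *For each $\gamma\in(0,1/2]$ there is a polynomial-time filter $F_\gamma$ that satisfies Theorem 3.1(a). Suppose every record of $D$ has at least $K/\gamma$ records of $D$ within distance $r/2$. Then $F_\gamma(D)$ is within total variation distance $\beta$ of deleting each record independently with probability $\gamma$.*

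### 3.2 Construction

Set

$$
J=\lceil\log_2 n\rceil,\qquad
\Lambda=\log\frac{60n^3}{\beta},\qquad
\sigma=\frac{4000J\Lambda^2}{\gamma\eta^2},\qquad
g=\sigma\Lambda .
$$

For the filter $F$, read $\gamma=1$ in these formulas, and put $K=260Jg$. The randomized test $\operatorname{Test}(x,t)$ succeeds with probability $e^{x/\sigma}/(e^{x/\sigma}+e^{t/\sigma})$.

Each record $i$ carries a weight $a_i\le1/2$. Put $h_{ij}=\min(a_i,a_j)$ for distinct neighbors $i,j$, and $h_{ij}=0$ otherwise. Define

$$
\operatorname{load}_S(i)=\sum_{j\in S}h_{ij}.
$$

**Algorithm 1 (Crowd filter).** Start with $V=D$ and run $2J$ phases, each with three steps.

1. **Raise.** Give every record of $V$ weight $2^{-J}$ and mark it active. Run $J$ rounds. In each round, compute all loads, and then freeze each active $i$ for which $\operatorname{Test}(\operatorname{load}_V(i),15g)$ succeeds. After each round except the last, double the weights of the active records. Let $U$ be the set still active at the end. Its members have weight $1/2$.
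2. **Peel.** Put $S=V\setminus U$. Repeatedly draw an option from $S\cup\{\text{stop}\}$. Record $i$ has probability proportional to $e^{-\operatorname{load}_S(i)/\sigma}$, and stop has probability proportional to $e^{-2g/\sigma}$. Remove each drawn record from $S$, until stop is drawn.
3. **Update.** *Accept* $S$ with its current weights, discard $U$, and set $V\leftarrow V\setminus(S\cup U)$.

*Output of $F$.* Delete each accepted record $i$ independently with probability $a_i$. Return the other accepted records.

*Output of $F_\gamma$.* For each record $i$ that was not accepted, let $c_i$ count the accepted records within distance $r/2$. *Recall* $i$ if $\operatorname{Test}(c_i,2g)$ succeeds. Take all accepted and recalled records, delete each independently with probability $\gamma$, and return the rest.

Raising limits the total influence of a record with many neighbors. Peeling ensures that accepted records have crowds among themselves. Peeled records get another chance in the next phase, with new weights.

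### 3.3 Structure, stability, and hiding

The *transcript* consists of the outcomes of all tests and draws, excluding the final deletion coins. Call it *accurate* if:

- every successful $\operatorname{Test}(x,t)$ has $x\ge t-g$, and every failed one has $x\le t+g$;
- every peeled record has $\operatorname{load}_S\le3g$ when it is drawn;
- stop is drawn only when every record of $S$ has $\operatorname{load}_S\ge g$.

**Lemma 3.3 (Structure).** *The transcript is accurate with probability at least $1-\beta/10$. If it is accurate, then:*

*(i) in every phase, $\operatorname{load}_V(i)\le32g$ for all $i\in V$;*

*(ii) every accepted record has load at least $g$ into the set accepted in its phase;*

*(iii) $V$ is empty after the last phase;*

*(iv) every set of mutual neighbors contains at most $66Jg$ records that are not accepted.*

Peeling may take $n$ steps, so ordinary composition is too expensive. The next lemma charges only for the options actually chosen, and does so in squared norm.

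**Lemma 3.4 (Realized $\ell_2$ sensitivity).** *Let $P,Q$ be laws of a sequence of boundedly many choices from finite sets, and let $\alpha>1$. Suppose that after every history their conditional laws satisfy*

$$
p(o)\propto q(o)e^{b(o)},\qquad |b(o)|\le\frac1{2\alpha},
$$

*where $b$ may depend on the history. Let $\mathcal V$ be the sum of $b(o)^2$ over the chosen options. If $\mathcal V\le B$ with probability at least $1-\zeta$ under both laws, then for every $\eta_0>0$,*

$$
P\approx_{\eta_0,\ \zeta+\exp(\alpha^2B-(\alpha-1)\eta_0)}Q.
$$

The last lemma turns an insertion into a single replacement by a neighbor.

**Lemma 3.5 (One swap).** *Let $\mathcal R$ be obtained from a list by deleting each record $j$ independently with probability $\pi_j\in(0,1/2]$. Suppose the neighbors of $z$ in the list satisfy $\sum_j\pi_j\ge768\Lambda/\eta^2$. Then every $(r,\varepsilon,\delta)$-Ball-DP algorithm $A$ satisfies*

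$$
A(\mathcal R+z)\approx_{\varepsilon+\eta/2,\ e^{\eta/2}\delta+4e^{-\Lambda}}A(\mathcal R).
$$

The lemmas and both theorems are proved in Appendix A.

## 4 Learning with the Filter

The proofs for this section are in Appendix B.

### 4.1 Convex learning

Let $\widehat\theta(D)\in\mathbb R^p$ minimize

$$
\frac1{|D|}\sum_{z\in D}\ell(\theta;z)+\frac\lambda2\|\theta\|^2,
$$

where $\ell$ is convex and differentiable in $\theta$. Assume that $\nabla_\theta\ell(\theta;\cdot)$ is $L_z$-Lipschitz in the record at every such minimizer.

Margaryan and Gupta (2026, Theorems 3.5 and 3.6) show that releasing $\widehat\theta(D)+\mathcal N(0,s_{|D|}^2I)$ is $(r,\varepsilon,\delta)$-Ball-DP for

$$
s_m=\mathsf{AGM}\big(\varepsilon,\delta,L_zr/(\lambda m)\big).
$$

Call this release $A$, and let it return $0$ on an empty input.

**Corollary 4.1 (Standard DP with Ball-DP noise).** *The release $A\circ F$ is $(\varepsilon+\eta,e^\eta\delta+e^\varepsilon\beta)$-DP. Suppose $|D|=n$ and $k:=K\operatorname{pack}_r(D)<n$, and put $G=\max_{z\in D}\|\nabla_\theta\ell(\widehat\theta(D);z)\|$. With probability at least $1-\beta$ over the filter, the release is Gaussian with standard deviation at most $s_n/(1-k/n)$, and its mean is within $2Gk/(\lambda n)$ of $\widehat\theta(D)$.*

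The noise has norm of order $L_zr\sqrt p/(\lambda n\varepsilon)$, up to logarithms, whereas the new bias has no factor of $p$. Labels and class counts are now protected, even if $A$ uses the class counts for calibration.

### 4.2 Arbitrary statistical tasks

Call a distribution $P$ *$\kappa$-crowded* if, for $P$-almost every $z$, the ball of radius $r/2$ around $z$ has probability at least $\kappa$.

**Theorem 4.2 (Sample savings of Ball-DP).** *Let $A$ be an $(r,\varepsilon,\delta)$-Ball-DP algorithm on $m$ records. There is an $(\varepsilon+\eta,e^\eta\delta+e^\varepsilon\beta)$-DP algorithm using*

$$
n=m+\widetilde O\!\left(\frac{\sqrt{m/\kappa}}{\eta}+\frac1{\kappa\eta^2}\right)
$$

*records with the following property. For every $\kappa$-crowded $P$, its output on $P^{\otimes n}$ is within total variation distance $3\beta$ of the output of $A$ on $P^{\otimes m}$.*

Thus, for fixed $\kappa$ and $\eta$ and polynomially small $\beta$, standard DP needs only $(1+o(1))m$ samples.

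### 4.3 Gradient descent without a Lipschitz certificate

For a general model we can apply the filter to the gradients themselves. Privacy then needs no assumption on the model.

**Corollary 4.3 (Uncertified models).** *Fix $\varepsilon\le1$, $\delta<1/2$ and $\rho>0$. There is an $(\varepsilon,\delta)$-DP algorithm that estimates the means over $D$ of $T$ arbitrary, adaptively chosen maps $\varphi_t$ into $\mathbb R^p$. It evaluates each map once per record.*

*Suppose $|D|=n$. With probability at least $1-\delta$, the error is*

$$
\widetilde O\!\left(\frac{\rho\sqrt{pT}}{n\varepsilon}+\frac{GNT}{n\varepsilon^2}\right)
$$

*at every step $t$ at which $\max_{z\in D}\|\varphi_t(z)\|\le G$ and $\operatorname{pack}_\rho(\varphi_t(D))\le N$. This holds provided $n\ge n_0$, where $n_0=\widetilde O(NT/\varepsilon^2)$.*

Take $\varphi_t=\nabla_\theta\ell(\theta_t;\cdot)$. If this map happens to be $L$-Lipschitz on the data, then $\rho=Lr$ permits $N=\operatorname{pack}_r(D)$. Up to logarithms, the first term is then the noise that Ball-DP would add if $L$ were certified. A wrong guess for $L$ affects only accuracy.

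## 5 Limits of the Conversion

The proofs for this section are in Appendix C.

### 5.1 Deletions and samples

**Proposition 5.1 (Necessary overhead).** *Let $0<\delta\le\eta\le1$.*

*(a) Suppose a filter makes every $(r,0,0)$-Ball-DP algorithm $(\eta,\delta)$-DP. If, with probability at least $1/2$, it retains a record from a dataset of $k$ identical records, then $k\ge\eta^{-1}\log(1+\eta/(2\delta))$.*

*(b) For every even $N$ and $s\in(0,1/2]$, there is a task on $\kappa$-crowded distributions, with $\kappa=1/(2N)$, that is solvable under $(r,0,0)$-Ball-DP with $m=\Theta(N/s^2)$ samples and requires $\Omega(\sqrt{m/\kappa}/\eta)$ samples under $(\eta,\delta)$-DP.*

### 5.2 Black-box models on sparse data

Corollary 4.3 needs a small packing number. Without one, its noise level is unattainable even under Ball-DP. Write $\mathbb B^d$ for the Euclidean unit ball.

**Theorem 5.2 (Black-box lower bound).** *Let $\varepsilon\le1$ and $n\le e^{d/6}/3$, and suppose*

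$$
R:=\min\left\{\frac14,\ r\sqrt{\frac{d-1}{128\log(q/\delta)}}\right\}\ge r.
$$

*Consider an algorithm on $n$ records in $\mathbb B^d$ that makes at most $q$ evaluations of a map $\varphi:\mathbb B^d\to\mathbb B^p$. Assume it is $(r,\varepsilon,\delta)$-Ball-DP for every measurable $\varphi$. Assume also that, for every $1$-Lipschitz $\varphi$ and every dataset, it estimates $\frac1n\sum_i\varphi(z_i)$ within $\tau$ with probability at least $9/10$.*

*Then the mean of any $n$ vectors in $\mathbb B^p$ can be estimated within $\tau/R$ with probability at least $3/4$, with $(2\varepsilon,20\delta)$-indistinguishability under arbitrary replacement. In particular, if $\delta=o(1/n)$,*

$$
\tau=\Omega\!\left(R\min\left\{1,\frac{\sqrt p}{n\varepsilon}\right\}\right).
$$

With polynomially many evaluations, the effective radius is therefore about $\min\{1,r\sqrt d\}$. Once $r$ exceeds $d^{-1/2}$ by a logarithmic factor, Ball-DP has no worst-case advantage over standard DP for such models. Two evaluations per record attain the factor $\sqrt d$.

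**Proposition 5.3 (Anchored clipping).** *For $\varepsilon\le1$, there is an algorithm with $2n$ evaluations that is $(r,\varepsilon,\delta)$-Ball-DP for every $\varphi$. For every $1$-Lipschitz $\varphi$, its error is $\widetilde O(r\sqrt{dp}/(n\varepsilon^2))$ with probability at least $9/10$.*

## 6 Related Work

**Restricted adjacency.** Ball-DP (Margaryan and Gupta, 2026) is related to metric privacy (Chatzikokolakis et al., 2013) and Blowfish privacy (He et al., 2014). The usual route from these notions to DP is group privacy along a path. Its cost grows with the diameter, and it gives nothing across disconnected labels. Theorem 3.1 uses a single edge of the adjacency graph.

**Hiding in a crowd.** The idea that random omissions hide a record among interchangeable ones is due to Li et al. (2012) and Gehrke et al. (2012). Lemma 3.5 is a version for unequal deletion probabilities. Our contribution is the stable construction of the crowds and their deletion probabilities.

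**Stable filters.** FriendlyCore (Tsfadia et al., 2022) is the closest dimension-free filter. Private location of a small cluster (Nissim et al., 2016) publishes a center, at a cost that grows with the dimension. Our filter never locates a cluster. Miranda-Pascual et al. (2026) study the adverse effects of suppressing records before a mechanism that is already DP.

**Peeling and individual accounting.** Repeated exponential selection with a cost independent of the number of rounds goes back to Gupta et al. (2010). Nguyen and Vullikanti (2021) use it to peel graphs. Ghazi et al. (2024) formulate a realized $\ell_1$ sensitivity condition, of which Lemma 3.4 is a two-sided $\ell_2$ counterpart. Raising and freezing weights is a standard fractional-matching method; see Ghaffari et al. (2018). Our stability statement is in the spirit of joint DP (Kearns et al., 2014).

**Black-box privacy.** Lipschitz filters (Jha and Raskhodnikova, 2013) and privacy wrappers (Linder et al., 2025; Afzali et al., 2026) evaluate untrusted functions of a dataset. Theorem 5.2 concerns untrusted functions of a record under Euclidean adjacency. Proposition 5.3 applies, record by record, the idea of clipping around a private center (Biswas et al., 2020).

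## 7 Summary and Future Directions

Every Ball-DP algorithm becomes a standard DP algorithm after the deletion of a number of records proportional to the packing number of the data. On data with small packing number, the radius-$r$ noise level is thus available with full privacy, even for uncertified models. On worst-case data it is unavailable for black-box models, even with the weaker guarantee.

Two quantitative questions remain. Our bound on $K$ scales as $1/\eta^2$, whereas Proposition 5.1(a) forces only $1/\eta$. We also do not know whether the dependence of $K$ on $n$ can be removed. Reducing the logarithms and constants would be necessary for practical use.

## Ethics considerations

The filter returns raw records. Only the output of the subsequent Ball-DP algorithm may be published. The filter also removes isolated records, so its effect on small populations should be assessed before use.

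## Appendix A. Proofs for Main Results

We use the following Chernoff bounds for a sum $X$ of independent $[0,1]$-valued variables with mean $M$:

- $\Pr[|X-M|\ge uM]\le2e^{-u^2M/3}$ for $0<u\le1$;
- $\Pr[X\le M/2]\le e^{-M/8}$;
- $\Pr[X\ge2M']\le e^{-M'/3}$ for every $M'\ge M$.

### A.1 Proof of Lemma 3.3

**Accuracy.** Each inaccurate option has at most $e^{-g/\sigma}=e^{-\Lambda}$ times the probability of some other available option. There are at most $2J^2n+n$ tests. There are at most $2J(n+1)$ peeling draws, each with at most $n+1$ options. Since $J\le n-1$, the total failure probability is at most $6n^3e^{-\Lambda}=\beta/10$.

Now fix an accurate transcript and a phase.

**Part (i).** Once $i$ freezes, no $h_{ij}$ changes. Indeed, any record whose weight later increases already has weight at least $a_i$. So the final load of a frozen record equals its load when it froze.

Initial loads are at most $n2^{-J}\le1$, and loads at most double between rounds. A record that fails its test has load at most $16g$. Hence all loads are at most $32g$. We also obtain, for the final weights,

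$$
\operatorname{load}_V(i)\le16g\quad(i\in U),\qquad
\operatorname{load}_V(i)\ge14g\quad(i\in V\setminus U). \tag{2}
$$

**Part (ii).** This is the accuracy of the stop draw.

**Part (iii).** Let $X$ be the set of peeled records, which is the next value of $V$. When $i\in X$ is peeled, its load into the current set $S$ is at most $3g$. By (2), its load into $U$ and the previously peeled records is at least $11g$.

Sum this over $i\in X$. Pairs with one endpoint in $U$ contribute at most $16g|U|$. Pairs inside $X$ contribute at most $3g|X|$, as we see by charging each pair to its endpoint that was peeled first. Therefore

$$
11g|X|\le16g|U|+3g|X|,
$$

so $|X|\le2|U|$. Since $X$ and $U$ are disjoint subsets of $V$, we get $|X|\le\frac23|V|$. After $2J$ phases, $|V|\le(4/9)^Jn<1$.

**Part (iv).** Let $W$ be a set of mutual neighbors. All records of $U$ have weight $1/2$, so (2) gives $(|U\cap W|-1)/2\le16g$. Thus $|U\cap W|\le33g$. By (iii), every record that is not accepted belongs to $U$ in some phase. Summing over the phases gives $66Jg$. ∎

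### A.2 Proof of Lemma 3.4

For $x\ge-1/2$ we have $e^{x-x^2}\le1+x$. After any history, this and Jensen's inequality give

$$
\mathbb E_q\!\left[\Big(\frac pq\Big)^{\alpha}e^{-\alpha^2b^2}\right]
=\frac{\mathbb E_q e^{\alpha b-\alpha^2b^2}}{(\mathbb E_qe^{b})^\alpha}
\le(1+\alpha\mathbb E_qb)\,e^{-\alpha\mathbb E_qb}\le1 .
$$

Let $\mathcal L=dP/dQ$ be the likelihood ratio of the whole sequence. Iterating the display yields $\mathbb E_Q[\mathcal L^\alpha e^{-\alpha^2\mathcal V}]\le1$. Hence

$$
P(\mathcal L>e^{\eta_0},\ \mathcal V\le B)
\le e^{-(\alpha-1)\eta_0}\,\mathbb E_Q[\mathcal L^\alpha\mathbf 1_{\{\mathcal V\le B\}}]
\le e^{\alpha^2B-(\alpha-1)\eta_0}.
$$

Outside this event and the event $\{\mathcal V>B\}$, we have $\mathcal L\le e^{\eta_0}$. This proves one direction. For the other, exchange $P$ and $Q$ and replace $b$ by $-b$. ∎

### A.3 Proof of Lemma 3.5

Let $C$ be the set of neighbors of $z$ in the list. Put $M=\sum_{j\in C}\pi_j$ and $u=\eta/16$, so that $uM\ge1$. For a sublist $W$, define

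$$
X(W)=\sum_{j\in C\cap W}\frac{\pi_j}{1-\pi_j},\qquad Y(W)=|C\setminus W|.
$$

Let $\mathcal G_1$ be the family of $W$ for which both quantities lie in $(1\pm u)M$. Define $\mathcal G_2$ in the same way with $2u$.

Both $X(\mathcal R)$ and $Y(\mathcal R)$ are sums of independent $[0,1]$-valued variables with mean $M$. Therefore

$$
\Pr[\mathcal R\notin\mathcal G_1]\le4e^{-u^2M/3}\le\xi:=4e^{-\Lambda}.
$$

If $Y(\mathcal R)>0$, form $\mathcal R^+$ by adding a uniformly random member of $C\setminus\mathcal R$. Then $\mathcal R^+$ and $\mathcal R+z$ differ by the replacement of one record by a neighbor. If $\mathcal R\in\mathcal G_1$, then $\mathcal R^+$ is defined and lies in $\mathcal G_2$, because $X$ and $Y$ each change by at most $1\le uM$.

Let $\nu(W)=\Pr[Y(\mathcal R)>0,\ \mathcal R^+=W]$. Summing over the added record gives

$$
\nu(W)=\sum_{j\in C\cap W}\frac{\Pr[\mathcal R=W\setminus\{j\}]}{Y(W)+1}
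=\Pr[\mathcal R=W]\,\frac{X(W)}{Y(W)+1}.
$$

On $\mathcal G_2$ the last ratio lies between $\frac{1-2u}{1+3u}$ and $\frac{1+2u}{1-2u}$, and hence between $e^{-\eta/2}$ and $e^{\eta/2}$.

Fix an event $E$ and write $f(W)=\Pr[A(W)\in E]$. Applying Ball-DP to the single swap gives

$$
\mathbb Ef(\mathcal R+z)
\le\xi+\delta+e^\varepsilon\sum_{W\in\mathcal G_2}\nu(W)f(W)
\le\xi+\delta+e^{\varepsilon+\eta/2}\,\mathbb Ef(\mathcal R).
$$

In the other direction,

$$
\mathbb Ef(\mathcal R)
\le\xi+e^{\eta/2}\sum_W\nu(W)f(W)
\le\xi+e^{\eta/2}\big(e^\varepsilon\,\mathbb Ef(\mathcal R+z)+\delta\big).
$$

These are the two required inequalities. ∎

### A.4 Proof of privacy in Theorems 3.1 and 3.2

Fix $D$ and $z$ with $|D|+1\le n$. We treat both filters together.

**Step 1: a ghost record.** Let $P$ be the law of the transcript on $D+z$. Let $Q$ be the law of a modified run in which $z$ is a *ghost*. The ghost is tested, peeled, accepted and recalled by the usual rules, using its own load and count. However, it contributes nothing to the loads or counts of other records.

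Under $Q$, erasing the decisions about $z$ leaves exactly a run on $D$. This is immediate for the tests. In peeling, the option $z$ is drawn at most once, and its presence does not change the relative probabilities of the other options.

The probability bound in Lemma 3.3 uses only the form of the decision rules, so it also holds under $Q$. The proofs of parts (i) and (ii) for a given record use only that record's own decisions, so they apply to the ghost. Part (iv) applies to the induced run on $D$.

**Step 2: the transcripts are indistinguishable.** List the tests within each round in a fixed order. The conditional laws under $P$ and $Q$ have the form required by Lemma 3.4. The only nonzero values of $b$, all for records $i\ne z$, are the following.

| Option | Condition | Value of $b$ |
|---|---|---|
| freeze $i$ | $z\in V$ | $h_{iz}/\sigma$ |
| peel $i$ | $z\in S$ | $-h_{iz}/\sigma$ |
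| recall $i$ | $z$ is accepted and within $r/2$ of $i$ | $1/\sigma$ |

In a given phase each record freezes at most once and is peeled at most once. In both cases $h_{iz}$ already has its final value for that phase. Since $h_{iz}\le1/2$, the contribution of the phase to $\mathcal V$ on an accurate transcript is at most

$$
\frac2{\sigma^2}\sum_{i\in V}h_{iz}^2\le\frac{\operatorname{load}_V(z)}{\sigma^2}\le\frac{32g}{\sigma^2}.
$$

Recall occurs only in $F_\gamma$. The records within $r/2$ of $z$ are mutual neighbors, so by Lemma 3.3(iv) at most $66Jg$ of them are tested for recall. Thus, with probability at least $1-\beta/10$ under either law,

$$
\mathcal V\le\frac{130Jg}{\sigma^2}=\frac{130J\Lambda}{\sigma}\le B:=\frac{\eta^2}{25\Lambda}.
$$

Take $\alpha=1+4\Lambda/\eta\le5\Lambda/\eta$. Then $|b|\le1/\sigma\le1/(2\alpha)$, and $\alpha^2B\le\Lambda$, and $(\alpha-1)\eta/2=2\Lambda$. Lemma 3.4 gives

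$$
P\approx_{\eta/2,\ \delta_1}Q,\qquad \delta_1=\beta/10+e^{-\Lambda}.
$$

Let $O$ be the result of applying the final deletions, and then $A$, to a transcript drawn from $Q$. The ghost is included or deleted by the usual rule. By post-processing,

$$
A(F(D+z))\approx_{\eta/2,\ \delta_1}O. \tag{3}
$$

**Step 3: the ghost is hidden.** Fix an accurate transcript under $Q$. Let $\mathcal R$ be the records of $D$ that survive the final deletions. If $z$ is neither accepted nor recalled, the output is $A(\mathcal R)$.

Otherwise, consider the total deletion probability of the neighbors of $z$ among the accepted records.

- For $F$, it is at least $g$, by Lemma 3.3(ii) and $a_j\ge h_{zj}$.
- For $F_\gamma$, it is at least $\gamma g$. An accepted $z$ has at least $2g$ accepted neighbors by Lemma 3.3(ii), and a recalled $z$ has at least $g$ by accuracy.

In either case the total is at least $4000J\Lambda^3/\eta^2$, so Lemma 3.5 applies. The conditional output is a mixture of $A(\mathcal R)$ and $A(\mathcal R+z)$. It is therefore indistinguishable from $A(\mathcal R)$ with the parameters of that lemma.

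By Step 1, the unconditional law of $\mathcal R$ is that of $F(D)$. Averaging over transcripts gives

$$
O\approx_{\varepsilon+\eta/2,\ \delta_2}A(F(D)),\qquad
\delta_2=e^{\eta/2}\delta+4e^{-\Lambda}+\beta/10. \tag{4}
$$

**Step 4: conclusion.** Combine (3) and (4) using (1). The multiplicative parameter is $\varepsilon+\eta$. Since $e^{-\Lambda}\le\beta/480$ and $\eta\le1$, the additive parameter is

$$
e^{\varepsilon+\eta/2}\delta_1+e^{\eta/2}\delta_2\le e^\eta\delta+e^\varepsilon\beta .
$$

The same steps apply with $F_\gamma$ in place of $F$. ∎

### A.5 Proof of utility in Theorems 3.1 and 3.2

**The filter $F$.** Fix an accurate transcript. Say that a record is *lost in a phase* if it is discarded in that phase, or is accepted in it and deleted at the end. By Lemma 3.3(iii), every record outside $F(D)$ is lost in some phase.

Fix a phase. For $i\in V$, let $C_i$ consist of $i$ and its neighbors $j\in V$ with $a_j\le a_i$. Then

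$$
\sum_{j\in C_i}a_j\le a_i+\operatorname{load}_V(i)\le32g+\tfrac12 .
$$

Given the transcript, records are lost in this phase independently, and $j$ is lost with probability at most $2a_j$. The expected number lost from $C_i$ is thus at most $65g$. The actual number exceeds $130g$ with probability at most $e^{-65g/3}$. By a union bound over at most $2Jn$ choices of phase and record, none of these excesses occurs, except with probability $\beta/10$.

Now take any $W\subseteq D$. Repeatedly choose a remaining record $i$ of $W\cap V$ with the largest weight, and remove it together with its neighbors. Everything removed at that step lies in $C_i$. The chosen records are pairwise non-neighbors, so there are at most $\operatorname{pack}_r(W)$ of them.

Hence $W$ loses at most $130g\operatorname{pack}_r(W)$ records per phase, and at most $K\operatorname{pack}_r(W)$ in total.

For the running time, each raising round takes $O(n^2)$ operations. Each peeling draw, including the update of the loads, takes $O(n)$. The total is $O(J^2n^2)$.

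**The filter $F_\gamma$.** With the value of $g$ used by this filter, $K/\gamma=260Jg$. Fix an accurate transcript and a record $i$ that was not accepted. The records within $r/2$ of $i$ are mutual neighbors, so Lemma 3.3(iv) gives

$$
c_i\ge260Jg-66Jg>3g.
$$

By accuracy, $i$ is recalled. Thus, with probability at least $1-\beta/10$, every record reaches the final step. The deletion coins can be drawn in advance, independently of the transcript, which proves the total variation bound. ∎

## Appendix B. Proofs for Learning with the Filter

### B.1 Proof of Corollary 4.1

Privacy is Theorem 3.1(a). With probability at least $1-\beta$, the set $S=F(D)$ has at least $n-k$ records. The bound on the noise follows because $s_m$ is proportional to $1/m$.

The regularized objective on $S$ is $\lambda$-strongly convex. Its gradient at $\widehat\theta(D)$ equals the mean loss gradient over $S$ minus the mean loss gradient over $D$. This difference has norm at most $2Gk/n$. Strong convexity gives $\|\widehat\theta(S)-\widehat\theta(D)\|\le2Gk/(\lambda n)$. ∎

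### B.2 Proof of Theorem 4.2

Put $\gamma=\min\{1/4,\ 1/(\eta\sqrt{\kappa m})\}$. Choose the least $n$ such that

$$
n\ge(1+4\gamma)m,\qquad (n-1)\kappa\ge2K/\gamma .
$$

Since $K$ depends only polylogarithmically on $n$, this $n$ has the stated size.

Let $A'$ run $A$ on $m$ records chosen uniformly without replacement, and return a fixed symbol if fewer than $m$ are available. Then $A'$ is $(r,\varepsilon,\delta)$-Ball-DP, so $A'\circ F_\gamma$ has the stated privacy.

By the Chernoff bound, the sample violates the hypothesis of Theorem 3.2 with probability at most $ne^{-K/(4\gamma)}\le\beta$. The filtered sample is therefore within total variation distance $2\beta$ of an independently thinned sample.

Independent thinning deletes more than $2\gamma n$ records with probability at most $e^{-\gamma n/3}\le\beta$. Otherwise it leaves at least $(1-2\gamma)(1+4\gamma)m\ge m$ records. The thinning coins are independent of the data, so the records passed to $A$ then have law $P^{\otimes m}$. ∎

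### B.3 Proof of Corollary 4.3

For a sufficiently large absolute constant $C$, put

$$
\varepsilon_0=\frac{\varepsilon}{C\sqrt{T\log(2/\delta)}},\qquad \delta_0=\frac{\delta}{CT}.
$$

At step $t$, apply $F$ to the vectors $\varphi_t(z_i)$, using Euclidean radius $\rho$, $\eta=\varepsilon_0$ and $\beta=\delta_0$. If $m>0$ vectors remain, release their mean with Gaussian noise of scale $\mathsf{AGM}(\varepsilon_0,\delta_0,\rho/m)$. Otherwise release $0$.

The Gaussian release is $(\rho,\varepsilon_0,\delta_0)$-Ball-DP as a function of the vectors. By Theorem 3.1, each step is $(2\varepsilon_0,6\delta_0)$-DP. Advanced composition (Dwork and Roth, 2014, Theorem 3.20) gives $(\varepsilon,\delta)$-DP overall.

Here $K=\widetilde O(T/\varepsilon^2)$. Take $n_0=2KN$. At a step satisfying the hypotheses, except with probability $\delta_0$, at most $KN\le n/2$ vectors are deleted. The mean then moves by at most $2GKN/n$. Except with a further probability $\delta_0$, the noise has norm $\widetilde O(\rho\sqrt p/(n\varepsilon_0))$. A union bound over the steps completes the proof. ∎

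## Appendix C. Proofs for the Limits of the Conversion

### C.1 Proof of Proposition 5.1

**Part (a).** The algorithm that outputs the size of its input is $(r,0,0)$-Ball-DP. On the empty dataset, the filtered size is zero. Adding the $k$ records one at a time gives

$$
\frac12\le\delta\sum_{j=0}^{k-1}e^{j\eta}\le\frac{\delta(e^{k\eta}-1)}{\eta},
$$

which rearranges to the claim.

**Part (b).** Let a record be one of $N$ labels, with different labels at infinite distance. Every algorithm is then $(r,0,0)$-Ball-DP. For $v\in\{\pm1\}^{N/2}$, let $P_v$ give the two labels of the $j$th pair probabilities $(1\pm sv_j)/N$. Each $P_v$ is $1/(2N)$-crowded.

The task is to recover $90\%$ of the signs in expectation, for every $v$. Comparing the two counts in each pair does this with $m=CN/s^2$ samples, for an absolute constant $C$.

Under $(\eta,\delta)$-DP, one replacement changes the output law by at most $2(e^\eta-1+\delta)\le6\eta$ in total variation. Samples of size $n$ from two distributions that differ in one sign can be coupled to differ in $2sn/N$ positions in expectation. The two output laws are therefore within $12\eta sn/N$.

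For uniformly random $v$, each sign is thus recovered with probability at most $\frac12+6\eta sn/N$. Solving the task requires

$$
n\ge\frac{N}{15s\eta}=\Omega\big(\sqrt{m/\kappa}/\eta\big).\qquad∎
$$

### C.2 Proof of Theorem 5.2

We use the spherical cap bound (Ball, 1997, Lemma 2.2): if $e$ is uniform on the unit sphere of $\mathbb R^k$ and $u$ is a unit vector, then $\Pr[\langle e,u\rangle\ge t]\le e^{-kt^2/2}$ for $t\ge0$.

**A geometric estimate.** Fix a unit vector $x$ and a point $w$ with $\|w-x\|\le2R$. Let $y$ be uniform among the unit vectors at distance $r$ from $x$. Then

$$
y=(1-r^2/2)x+se,
$$

where $0<s\le r$ and $e$ is a uniform unit vector orthogonal to $x$. Since $\langle w,x\rangle\ge1-2R\ge1/2$, the inequality $\langle w,y-x\rangle\ge0$ forces $\langle w-x,e\rangle\ge r/4$. Hence

$$
\Pr[\langle w,y-x\rangle\ge0]\le\exp\!\left(-\frac{(d-1)r^2}{128R^2}\right)\le\frac\delta q. \tag{5}
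$$

**The reduction.** Let $A^\varphi$ be the given algorithm. On input $v_1,\dots,v_n\in\mathbb B^p$, draw independent uniform unit vectors $x_1,\dots,x_n\in\mathbb R^d$. With $\Pi$ the projection onto $\mathbb B^p$, define

$$
\varphi(w)=\Pi\Big(\sum_j v_j\,(R-\|w-x_j\|)_+\Big).
$$

Output $A^\varphi(x_1,\dots,x_n)/R$.

**Accuracy.** By the cap bound, all pairwise distances between the $x_j$ are at least $1/2\ge2R$, except with probability $n^2e^{-d/3}/2\le1/18$. On this event the summands have disjoint supports. Then $\varphi$ is $1$-Lipschitz and $\varphi(x_j)=Rv_j$. The error is therefore at most $\tau/R$ with probability at least $9/10-1/18>3/4$.

**Privacy.** Fix $i$, and draw $y$ uniformly among the unit vectors at distance $r$ from $x_i$. The pair $(x_i,y)$ is exchangeable. Let $D=(x_1,\dots,x_n)$, and let $D'$ replace $x_i$ by $y$.

Define $\varphi^H$ by multiplying the $i$th summand by the indicator of

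$$
H=\{w:\langle w,x_i-y\rangle\ge0\}.
$$

Define $\varphi^0$ by removing that summand. We compare four runs.

1. The runs $A^\varphi(D)$ and $A^{\varphi^H}(D)$ agree unless the first queries a point within $R$ of $x_i$ that lies outside $H$. Given $D$, the first run is independent of $y$. By (5) and a union bound, the output laws are within $\delta$ in total variation.
2. For each fixed $\varphi^H$, Ball-DP gives $A^{\varphi^H}(D)\approx_{\varepsilon,\delta}A^{\varphi^H}(D')$.
3. The runs $A^{\varphi^H}(D')$ and $A^{\varphi^0}(D')$ agree unless the latter queries a point of $H$ within $R$ of $x_i$. Such a point is within $R+r\le2R$ of $y$. Given $D'$, the latter run is independent of $x_i$. By (5), with the roles of $x_i$ and $y$ exchanged, these output laws are also within $\delta$.

Thus $A^\varphi(D)\approx_{\varepsilon,5\delta}A^{\varphi^0}(D')$. The right-hand law does not depend on $v_i$. Comparing two values of $v_i$ through this law gives $(2\varepsilon,20\delta)$-indistinguishability.

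Finally, we apply Lemma 5.1 of Bassily et al. (2014). For $\varepsilon=O(1)$ and $\delta=o(1/n)$, every algorithm that is $(\varepsilon,\delta)$-indistinguishable under replacement has, on some dataset of $n$ unit vectors in $\mathbb R^p$, mean-estimation error $\Omega(\min\{1,\sqrt p/(n\varepsilon)\})$ with probability at least $1/3$. This gives the stated bound on $\tau$. ∎

### C.3 Proof of Proposition 5.3

Put $s=\mathsf{AGM}(\varepsilon/2,\delta/2,r)$. Let $w_i$ be the projection of $z_i+\mathcal N(0,s^2I_d)$ onto $\mathbb B^d$. The list of anchors $(w_i)$ is $(r,\varepsilon/2,\delta/2)$-Ball-DP.

Let $R_0=s(\sqrt d+\sqrt{2\log(20n)})$, and let $\operatorname{clip}$ denote projection onto the ball of radius $R_0$ in $\mathbb R^p$. Release

$$
\frac1n\sum_i\Big[\varphi(w_i)+\operatorname{clip}\big(\varphi(z_i)-\varphi(w_i)\big)\Big]
$$

with Gaussian noise of scale $\mathsf{AGM}(\varepsilon/2,\delta/2,2R_0/n)$. Given the anchors, this statistic has replacement sensitivity at most $2R_0/n$ for every $\varphi$. Composition gives $(r,\varepsilon,\delta)$-Ball-DP.

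By Gaussian concentration, $\|z_i-w_i\|\le R_0$ for all $i$ with probability at least $19/20$. If $\varphi$ is $1$-Lipschitz, no clipping occurs on this event, and the error is the final noise alone. With probability at least $19/20$, its norm is

$$
\widetilde O\!\left(\frac{R_0\sqrt p}{n\varepsilon}\right)=\widetilde O\!\left(\frac{r\sqrt{dp}}{n\varepsilon^2}\right).\qquad∎
$$
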